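\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,framed,cite}
\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newcommand{\EX}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\pr}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\ave}{\text{ave}}

\begin{document}
\title{Cuts and Distances Determine Average Age on Directed Mobility Graphs, up to a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single mobile agent moves on a strongly connected directed graph, one edge per time-slot, and exchanges updates with the terminals that it visits. We determine, up to an absolute constant factor, which vectors of average age of information are achievable. Given a Markov chain on the graph and a root, define the cut age of a terminal as the reciprocal of the least stationary flow across a cut separating it from the root, plus the mean round-trip distance between the chain and the root. We show that the average ages of any trajectory, when finite, are at least one tenth of the cut ages of some chain. Conversely, any chain can be converted, in expected polynomial time, into a trajectory whose average age at every terminal is within a constant factor of the cut age. The same characterization holds for peak and average age in information dissemination, with Bernoulli update generation and first-come-first-serve queues. This gives policies that are constant factor optimal for arbitrary weights, with no dependence on the mixing time. The constant is large and we do not optimize it.
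\end{abstract}

\section{Introduction}
Vehicles that collect or deliver status updates often cannot retrace their steps. Streets are one-way, air corridors have assigned directions, and underwater gliders are carried by currents. The motion of such a vehicle is described by a directed \emph{mobility graph}. The freshness that it provides is measured by age of information (AoI), the time since the newest received update was generated~\cite{kaul}.

Tripathi, Talak, and Modiano~\cite{ttm} introduced AoI minimization on general mobility graphs. They showed that, in information gathering, the peak age of a terminal is the reciprocal of the frequency with which it is visited. They also showed that minimizing average age is NP-hard. For average age, and for both metrics in information dissemination, they proposed a random walk that is factor-$O(\mathcal{H})$ optimal, where $\mathcal{H}$ is its mixing time. On a path with $n$ terminals and equal weights, $\mathcal{H}$ is of order $n^2$.

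This leaves two questions. What takes the place of visit frequency for average age? Can the mixing time be removed from the guarantees? We answer both, for one agent on any strongly connected directed graph.

Constant factor policies and a separation principle are known for link scheduling, where there is no travel~\cite{talak}. Maximum weighted latency on metric graphs is studied in~\cite{alamdari}, and Markov chain designs for patrolling are surveyed in~\cite{duan}. The idea of speeding up a Markov chain by giving it memory appears in the work on lifting in~\cite{clp}.

Closer to our analysis are results on routing. The arborescence packing theorem of~\cite{bfj} turns minimum cuts into probabilities of visiting terminals, provided that edges can be traversed backwards. For directed graphs, the cut relaxation of the asymmetric traveling salesman problem (ATSP) has a constant integrality gap~\cite{stv,tv}. Applying this separately at each scale of visit frequency, as in~\cite{nr}, loses a logarithmic factor. Constant factor algorithms have recently been found for directed latency~\cite{bm}, multi-depot ATSP~\cite{ct}, and directed orienteering~\cite{orient}. The last of these, used for column generation, offers another route to an approximation algorithm for age. A guarantee against the best integer solution does not by itself yield a characterization by cuts, and that characterization is our main result. Our proof does not use~\cite{bm,ct,orient}, and we claim no priority for its consequences for those routing problems.

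In the information gathering problem, we associate a \emph{cut age} with each terminal, for a given Markov chain and root. We show that cut age vectors and achievable average age vectors dominate each other, terminal by terminal, up to constants. The main step is to sample a closed walk whose expected cost is comparable to that of a given circulation, and which visits each terminal with probability at least proportional to its minimum cut. Since cut age is convex in the stationary flow, we obtain a constant factor optimal trajectory for arbitrary weights.

In the information dissemination problem, we show that the same trajectory, with a simple choice of Bernoulli generation rates, is constant factor optimal in both peak and average age. This holds even in comparison with trajectories that observe the queues.

Section~\ref{sec:model} gives the model. Sections~\ref{sec:gather} and~\ref{sec:diss} treat gathering and dissemination, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendix.

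\section{System Model}
\label{sec:model}
We use the model of~\cite{ttm}. The mobility graph $G=(V,E)$ is directed and strongly connected, with $n\ge 2$ terminals. It may have self-loops. The agent is at $m(t)$ in slot $t$, and $(m(t),m(t+1))\in E$. Let $d(i,j)$ be the hop distance from $i$ to $j$, and let $D(i,j)=d(i,j)+d(j,i)$ be the round-trip distance.

In \emph{information gathering}, each visit yields a fresh update. Thus $A_i(t+1)=1$ if $m(t)=i$, and $A_i(t+1)=A_i(t)+1$ otherwise.

In \emph{information dissemination}, updates for terminal $i$ are generated by a Bernoulli process of rate $\lambda_i\in(0,1]$. They wait on the agent in a first-come-first-serve (FCFS) queue, one queue per terminal. In each slot spent at $i$, the agent delivers the oldest waiting update for $i$, if there is one. If the $k$th update is generated in slot $t_k$ and delivered in slot $t_k'\ge t_k$, the age at $i$ is
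\begin{equation}\label{eq:dissage}
\hat A_i(t)=t-t_{k-1}\quad\text{for } t'_{k-1}<t\le t'_k .
\end{equation}

\subsection{Age Metrics}
The average age in gathering is
\[
A_i^{\ave}=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T A_i(t),
\]
and $\hat A_i^{\ave}$ is defined in the same way. The peak age $\hat A_i^{\text p}$ is the upper limit of the running average of the values $\hat A_i(t_k')$. We take it to be infinite if only finitely many updates are delivered. For weights $w_i>0$, each network age is the weighted sum of the corresponding terminal ages.

\subsection{Trajectory Space}
Every infinite walk on $G$ is allowed. The metrics are defined on sample paths. For random policies, our statements hold almost surely.

A \emph{randomized trajectory} is an irreducible Markov chain $\mathbf P$ on $G$. If $\pi$ is its stationary distribution, its stationary flow $x_{uv}=\pi_uP_{uv}$ is a circulation of total mass one. Conversely, a circulation of mass one that is positive on every cut is the stationary flow of a randomized trajectory.

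We write $\delta^+(S)$ for the set of edges leaving $S\subseteq V$. For a walk $P$, we write $\mathrm{cr}(P,S)$ for the number of its steps that have exactly one end in $S$.

\section{Information Gathering}
\label{sec:gather}
We first define cut age and show that it is a lower bound. We then introduce the trajectories that attain it.

\subsection{Cut Age}
\begin{framed}
\noindent\textbf{Definition.} Let $\mathbf P$ be a randomized trajectory and $r\in V$. Put $\kappa_r=1$ and
\[
\kappa_i=\min_{S:\, i\in S,\ r\notin S}x(\delta^+(S))\quad\text{for } i\ne r .
\]
The \emph{cut age} of terminal $i$ is
\[
\Gamma_i(\mathbf P,r)=\frac1{\kappa_i}+\Delta,\qquad \Delta=\sum_{j\in V}\pi_jD(r,j).
\]
\end{framed}
The first term limits how often the agent can alternate between $r$ and $i$. The second accounts for long absences from $r$.

Cut age can be far smaller than the age of $\mathbf P$ itself. For the simple random walk on a two-way path, $\Gamma_i\le 4(n-1)$, whereas the average age of that walk is of order $n^2$.

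\begin{framed}
\begin{theorem}\label{thm:lb}
For every trajectory with finite average ages, there are a randomized trajectory $\mathbf P$ and a root $r$ such that
\[
\Gamma_i(\mathbf P,r)\le 10\,A_i^{\ave}\quad\text{for all } i\in V.
\]
\end{theorem}
\end{framed}
\begin{IEEEproof}
Let $r$ have the least average age. Let $T\to\infty$ along a sequence of visits to $r$ on which the empirical edge frequencies converge. Their limit $x$ is a circulation of mass one.

Fix $S$ with $i\in S$ and $r\notin S$. Divide the first $T$ slots into maximal runs inside or outside $S$, of lengths $\ell_1,\dots,\ell_J$. In each run one of $i$ and $r$ is not visited, so
\[
\sum_{t\le T}\big(A_i(t)+A_r(t)\big)\ge\sum_{j}\frac{\ell_j^2}{2}\ge\frac{T^2}{2J}.
\]
Since $J/T\to2x(\delta^+(S))$, we get $1/x(\delta^+(S))\le 8A_i^{\ave}$. In particular, $x$ is the stationary flow of a randomized trajectory, and $1/\kappa_i\le 8A_i^{\ave}$. The last bound is trivial for $i=r$.

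If two consecutive visits to $r$ are $\ell$ slots apart, then $D(r,m(t))\le \ell$ between them, while the values of $A_r(t)$ sum to at least $\ell^2/2$. Hence $\Delta\le 2A_r^{\ave}\le 2A_i^{\ave}$.
\end{IEEEproof}

\subsection{Excursion Trajectories}
\begin{framed}
\noindent\textbf{Definition.} An \emph{excursion} is a walk of positive length from $r$ to $r$. An \emph{excursion trajectory} concatenates excursions drawn independently from a fixed distribution with finite support.
\end{framed}
Let $L$ be the length of a random excursion, and let $p_i>0$ be the probability that it visits $i$. Define
\[
f_i=\frac{p_i}{\EX{L}},\qquad \Lambda=\frac{\EX{L^2}}{\EX{L}} .
\]
We assign to each excursion the $L$ slots that follow its start.

\begin{framed}
\begin{lemma}\label{lem:exc}
An excursion trajectory has $A_i^{\ave}\le\Lambda+1/f_i$ for all $i\in V$.
\end{lemma}
\end{framed}
\begin{IEEEproof}
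Extend the sequence of excursions into the infinite past. During an excursion of length $L$ we have $A_i(t)\le L+Y$, where $Y$ is the total length of the preceding excursions, back to and including the latest one that visits $i$. The variable $Y$ is independent of $L$, and $\EX{Y}=\EX{L}/p_i$ by Wald's identity. The ergodic theorem gives $A_i^{\ave}\le\EX{L(L+Y)}/\EX{L}$.
\end{IEEEproof}

We therefore need excursions for which $f_i$ is of order $\kappa_i$, for all terminals at once. The next result provides them. A multiset of edges is \emph{Eulerian} if in-degree equals out-degree at every vertex. A single vertex counts as a closed walk of cost zero.

\begin{framed}
\begin{theorem}\label{thm:sample}
Let $c\ge0$ be rational edge costs, $H$ an Eulerian multiset of edges of $G$, $r\in V$, and $N\ge1$ an integer. For $v\ne r$, let $\kappa_H(v)$ be the maximum number of edge-disjoint paths from $r$ to $v$ in $H$. There is a random closed walk $W$ through $r$ with
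\[
\EX{c(W)}\le\beta\,\frac{c(H)}{N},\qquad \beta=243,
\]
such that for all $v\neq r$,
\[
\pr{v\in W}\ge\frac1{672}\min\Big\{1,\frac{\kappa_H(v)}N\Big\}.
\]
It can be sampled in expected time polynomial in $|H|$, $N$, and the input size.
\end{theorem}
\end{framed}
\begin{IEEEproof}
We group the terminals into levels by connectivity. Serving each level separately could cost $c(H)/N$ per level. Instead, we break $H$ into closed walks and charge each one to a single level. Later levels attach their tours to walks that have already been paid for. A duality argument shows that each level then needs only its own share of $c(H)$. The full proof is in Appendix~\ref{pf:sample}.
\end{IEEEproof}

\begin{framed}
\begin{theorem}\label{thm:ub}
Let $C=2\cdot10^7$. For every randomized trajectory $\mathbf P$ and root $r$, there is an excursion trajectory with
\[
A_i^{\ave}\le\Lambda+\frac1{f_i}\le C\,\Gamma_i(\mathbf P,r)\quad\text{for all } i\in V.
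\]
For rational $\mathbf P$, its excursions and their probabilities can be computed in expected polynomial time.
\end{theorem}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:ub}.
\end{IEEEproof}
Theorems~\ref{thm:lb} and~\ref{thm:ub} together characterize the achievable average age vectors up to the factor $10C$.

\subsection{Average Age Minimization}
For a fixed root $r$, minimizing weighted cut age is the convex program
\begin{align}\label{op:cut}
\begin{aligned}
&\underset{x\ge0,\ \kappa>0}{\text{Minimize}}&&\sum_{i\in V}w_i\Big(\frac1{\kappa_i}+\sum_{(u,v)\in E}x_{uv}D(r,u)\Big),\\
&\text{subject to}&& x\text{ is a circulation of mass one},\ \kappa_r=1,\\
&&&\kappa_i\le x(\delta^+(S))\ \text{ whenever } i\in S,\ r\notin S .
\end{aligned}
\end{align}
Let $\Gamma^*$ be its least value over all roots, and let $A^{\ave*}_{\mathcal G}$ be the infimum of network average age over all trajectories.

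\begin{framed}
\begin{theorem}\label{thm:opt}
We have $\Gamma^*/10\le A^{\ave*}_{\mathcal G}\le C\,\Gamma^*$. For rational inputs, each of the following takes expected polynomial time.
\begin{enumerate}
\item Given weights, find a trajectory that is factor-$20C$ average age optimal.
\item Given targets $a_i\ge1$, either find a trajectory with $A_i^{\ave}\le20Ca_i$ for all $i$, or certify that no trajectory has $A_i^{\ave}\le a_i$ for all $i$.
\end{enumerate}
\end{theorem}
\end{framed}
\begin{IEEEproof}
The bounds follow from Theorems~\ref{thm:lb} and~\ref{thm:ub}. The constraints of~\eqref{op:cut} can be separated by minimum cut computations, so the ellipsoid method~\cite{gls} solves it within a factor of two for each root. Applying Theorem~\ref{thm:ub} to the best solution proves the first claim.

For the second, test for each root whether the constraints of~\eqref{op:cut} can be met with $\kappa_i\ge1/(10a_i)$ and $\Delta\le10\min_ja_j$. This is a linear program. By Theorem~\ref{thm:lb}, it is feasible for some root if the targets are achievable. Any solution has $\Gamma_i\le20a_i$, and Theorem~\ref{thm:ub} applies.
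\end{IEEEproof}

\section{Information Dissemination}
\label{sec:diss}
A policy now consists of generation rates and a trajectory. The trajectory may depend on the generation times in any way.

\subsection{Age for the FCFS Queues}
We first show that both dissemination metrics control the average age that the same walk would have in gathering.

\begin{framed}
\begin{lemma}\label{lem:dlb}
Under every policy, almost surely,
\[
A_i^{\ave}\le\hat A_i^{\ave}\quad\text{and}\quad A_i^{\ave}\le3\hat A_i^{\text p}\quad\text{for all } i\in V.
\]
\end{lemma}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:dlb}.
\end{IEEEproof}

In the other direction, independence of the excursions keeps the queues short.

\begin{framed}
\begin{lemma}\label{lem:dub}
For an excursion trajectory with generation rates $\lambda_i=f_i/2$, both $\hat A_i^{\text p}$ and $\hat A_i^{\ave}$ are at most $\Lambda+5/f_i$.
\end{lemma}
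\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:dub}.
\end{IEEEproof}

\subsection{Age Minimization Problem}
\begin{framed}
\begin{theorem}\label{thm:diss}
Let $\hat A_i$ denote either peak age or average age in dissemination.
\begin{enumerate}
\item For every policy, on almost every sample path with all $\hat A_i$ finite, there is a pair $(\mathbf P,r)$ with $\Gamma_i(\mathbf P,r)\le30\hat A_i$ for all $i$.
\item For every pair $(\mathbf P,r)$, there is a policy with $\hat A_i\le5C\,\Gamma_i(\mathbf P,r)$ for all $i$.
\item The trajectory from part 1 of Theorem~\ref{thm:opt}, with rates $\lambda_i=f_i/2$, is factor-$300C$ optimal in both network peak age and network average age.
\end{enumerate}
\end{theorem}
\end{framed}
\begin{IEEEproof}
Part 1 follows from Lemma~\ref{lem:dlb} and Theorem~\ref{thm:lb}. Part 2 follows from Lemma~\ref{lem:dub} and Theorem~\ref{thm:ub}. The policy in part 3 has network age at most $10C\,\Gamma^*$, and by part 1 every policy has network age at least $\Gamma^*/30$.
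\end{IEEEproof}
Thus the separation of trajectory design from rate control, proposed in~\cite{ttm}, costs only a constant factor once the random walk is replaced by an excursion trajectory.

\section{Conclusion}
\label{sec:conc}
For one agent on a strongly connected directed graph, minimum cuts and mean round-trip distance determine the achievable average ages up to a constant factor. They also determine peak and average age in dissemination through FCFS queues with Bernoulli generation. A single convex program leads to constant factor optimal policies for all three objectives. Our constant is too large to serve as a practical guarantee. The results do not cover several agents or hard deadlines on age.

\appendix
\subsection{Proof of Theorem~\ref{thm:sample}}
\label{pf:sample}
We work in the complete digraph on $V$, where $c(u,v)$ is the cost of a cheapest path in $G$. This does not increase $c(H)$, and any walk can be expanded into a walk on $G$ at the same cost. Put $\bar c(u,v)=c(u,v)+c(v,u)$. We use three known results.

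\emph{Splitting off}~\cite{frank,jackson}. At any vertex $v$ of an Eulerian multigraph, the non-loop edges can be grouped into pairs $(u,v),(v,u')$, and each pair replaced by $(u,u')$, without changing the edge-connectivity between any two other vertices. The pairing can be found in polynomial time.

\emph{ATSP rounding}~\cite{tv}. With $\alpha=23$, a polynomial time algorithm finds a closed walk through all vertices of cost at most $\alpha c(x)$, for every circulation $x$ with $x(\delta^+(S))\ge1$ on all cuts. If the cut condition holds only for sets separating some set $Z$, the same bound holds for a closed walk through $Z$. To see this, scale $x$ to be integral and split off the vertices outside $Z$.

\emph{Convex decomposition}~\cite{cv}. Let $x\ge 0$ be rational. Suppose that a polynomial time algorithm, given any nonnegative costs on the support of $x$, returns a member of a family of nonnegative integer vectors on that support, with cost at most $\alpha$ times that of $x$. Then a convex combination of polynomially many members that is dominated by $\alpha x$ can be found in polynomial time.

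Define levels by $V_0=Z_0=\{r\}$ and, for $k\ge1$,
\[
V_k=\{r\}\cup\{v:\kappa_H(v)>4^{-k}N\},\quad Z_k=V_k\setminus V_{k-1}.
\]
After $O(\log 2N)$ levels, every $v$ with $\kappa_H(v)\ge1$ is included. Put $m_k=4^{-k}/28$.

\medskip
\noindent\textbf{Step 1: Breaking $H$ into units.}
Call a walk \emph{taut} if each of its subwalks, from $u$ to $v$ say, costs at most $2\bar c(u,v)$. A \emph{unit} $U$ consists of a closed walk $C_U$, an \emph{anchor} $a_U$ on $C_U$, and a taut walk $P_U$, its \emph{spine}, whose edges form a sub-multiset of those of $C_U$.

\begin{lemma}\label{lem:units}
One can compute polynomially many units with $\sum_Uc(C_U)\le6c(H)$ such that, for $k\ge1$ and every $S\subseteq V\setminus\{r\}$ that meets $V_k$,
\begin{equation}\label{eq:spinecut}
\sum_{U:\,a_U\in V_k}\mathrm{cr}(P_U,S)\ge4^{-k}N .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Order the vertices with $r$ first and the others by non-increasing $\kappa_H$. Split them off from last to first. On reaching a vertex, set aside each loop at it, expanded into the closed walk of $H$ that it represents. This partitions $H$ into closed walks, each of which starts at its earliest vertex in the order.

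When exactly $V_k$ remains, the current edges correspond to the pairs of cyclically consecutive $V_k$-entries of these walks. Since connectivity is preserved, at least $2\cdot4^{-k}N$ such pairs are separated by $S$.

\emph{A tree for each walk.} Fix one of the walks, $F=(v_0,\dots,v_t=v_0)$. We build a tree on the positions $0,\dots,t-1$, using shortcuts in the spirit of~\cite{kry}. Start with a stack containing $0$. For $j=1,\dots,t-1$, repeat the following as long as possible.

Find a stack entry $i$ such that the walk from $i$ up the stack and on to $j$ has cost $\ell>2\bar c(v_i,v_j)$. Record this walk, closed by the edge $(v_j,v_i)$, as a \emph{circuit}. Then pop all entries above $i$.

The entry $i$ is never the top of the stack, so the repetition ends. When it does, make $j$ a child of the top entry and push it. After the last position, record the remaining stack, closed by an edge to $v_0$, as a final circuit.

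By construction, every downward path in the tree is taut, and $0,\dots,t-1$ is a preorder. Say that a tree edge is \emph{owned} by the circuit recorded when its lower end is popped, or by the final circuit if it is never popped. The edges owned by a circuit lie on that circuit and form a downward path.

To bound the cost, consider the closed walk that runs up the stack and then through the unprocessed positions. Recording a circuit of cost $\ell+c(v_j,v_i)$ shortens this walk by $\ell-c(v_i,v_j)$, which is at least half the cost of the circuit. What remains at the end is the final circuit. Hence the circuits cost at most $2c(F)$ in total.

\emph{Forming units.} Process the positions in the order of their vertices, starting with position $0$. For position $j$, let $B_j$ be the downward path to $j$ from the subtree spanned by the positions already processed. Skip $j$ if $B_j$ has no edges. Say that $B_j$ \emph{meets} a circuit if the circuit owns an edge of $B_j$.

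Suppose that $B_j$ meets a circuit that was met earlier. Then a nonempty top part of that circuit's owned path is already in the subtree, so the circuit owns an initial segment of $B_j$. There is therefore at most one such circuit. Let $B_j'$ be the rest of $B_j$, and let $F_j$ be the union of the circuits that $B_j$ is the first to meet. Create up to two units, both with anchor $v_j$:
\begin{itemize}
\item If $B_j'$ has an edge, create a unit with closed walk $F_j$ and spine $B_j'$.
\item If $B_j$ is the second path to meet a circuit, create a unit whose closed walk is that circuit together with $F_j$, and whose spine is that circuit's entire owned path.
\end{itemize}
Each union is Eulerian, is connected along $B_j$, and contains $v_j$. Each circuit is used in at most three units, which gives the cost bound.

Let $T_k(F)$ be the subtree spanned by the $V_k$-positions of $F$. Every edge of $T_k(F)$ lies on a spine anchored in $V_k$. The tree paths between cyclically consecutive $V_k$-positions use each edge of $T_k(F)$ exactly twice. If $S$ separates such a pair, its tree path crosses $S$. Summing over $F$ gives~\eqref{eq:spinecut}.
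\end{IEEEproof}

Add $N$ units of cost zero, each consisting of the single vertex $r$. Let
\[
c_k=\frac1N\sum_{U:\,a_U\in Z_k}c(C_U),\quad\text{so that}\quad\sum_kc_k\le\frac{6c(H)}N .
\]

\medskip
\noindent\textbf{Step 2: The cost of one level.}
Fix $k\ge1$ with $Z_k\neq\emptyset$. Call a unit \emph{old} if its anchor is in $V_{k-1}$. Let $R_v$ be the least radius such that at least $Nm_k$ old spines have a vertex within $\bar c$-distance $R_v$ of $v$. Similar radii are used in facility location~\cite{mp}. Note that
\[
R_r=0\quad\text{and}\quad R_v\le R_u+\bar c(u,v).
\]
Let $\mathrm{LP}_k$ be the minimum of $c(z)+\sum_vR_vo_v$ over circulations $z\ge0$ and vectors $o\ge0$ such that
\[
z(\delta^+(S))+\sum_{v\in S}o_v\ge1\quad\text{for all } S\subseteq V\text{ meeting } Z_k .
\]

\begin{lemma}\label{lem:lp}
$m_k\,\mathrm{LP}_k\le\frac37c_k$.
\end{lemma}
\begin{IEEEproof}
The dual maximizes $\sum_Sy_S$ over $y\ge0$, indexed by the sets that meet $Z_k$, and potentials $\psi$, subject to
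\[
\sum_{S:\,u\in S,\,v\notin S}y_S\le c(u,v)+\psi_u-\psi_v,\qquad\sum_{S\ni v}y_S\le R_v .
\]
In the first constraint we may count the sets that the edge enters instead of those that it leaves, or take the average of the two counts. A change of $\psi$ then keeps every slack the same. Consequently, every closed walk $F$ satisfies
\begin{equation}\label{eq:load}
\sum_Sy_S\,\mathrm{cr}(F,S)\le2c(F),
\end{equation}
with equality if all its edges are tight.

\emph{Structure of the dual.} We adapt the strongly laminar duals and nice paths of~\cite{tv}. Among the optimal $y$, choose one that minimizes $\sum_Sy_S\sqrt{|S|}$, and let $\mathcal L$ be its support.

The family $\mathcal L$ is laminar. Suppose instead that $S,S'\in\mathcal L$ intersect and are not nested. If $S\cap S'$ meets $Z_k$, move a little weight from $S$ and $S'$ to $S\cap S'$ and $S\cup S'$. Otherwise, move it to $S\setminus S'$ and $S'\setminus S$. Either move keeps the averaged form of the dual feasible and lowers $\sum_Sy_S\sqrt{|S|}$, a contradiction.

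Next, each $S\in\mathcal L$ is strongly connected by tight edges inside $S$. Take $v\in S\cap Z_k$, and let $S'$ be the set reachable from $v$ by such edges. Every edge that leaves $S'$ but not $S$ has slack. If $S'\ne S$, we could therefore move a little weight from $S$ to $S'$, again a contradiction. Counting entered sets shows in the same way that all of $S$ can reach $v$.

Given $u,v\in S$, take a tight walk from $u$ to $v$ inside $S$. Process the members $S'\subsetneq S$ of $\mathcal L$ in order of decreasing size. For each, replace the portion between the first and last visits to $S'$ by a tight walk inside $S'$. By laminarity, the final walk crosses each $S'$ at most twice. Doing this in both directions, and using equality in~\eqref{eq:load}, gives
\begin{equation}\label{eq:diam}
\bar c(u,v)\le2\sum_{S'\subsetneq S}y_{S'}\quad\text{for } u,v\in S\in\mathcal L .
\end{equation}

\emph{Light sets carry a third of the value.} Call $S\in\mathcal L$ \emph{light} if fewer than $Nm_k$ old spines have a vertex in $S$, and \emph{heavy} otherwise. Members of $\mathcal L$ contained in a light set are light. Let $Y$ be the total weight of the light sets.

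Let $S$ be a minimal heavy set and $v\in S$. The sets containing $S$ have total weight at most $R_v$, and $R_v$ is at most the $\bar c$-diameter of $S$. By~\eqref{eq:diam}, this is at most twice the light weight inside $S$. The minimal heavy sets are disjoint, so $\mathrm{LP}_k\le3Y$.

\emph{Old spines cross light sets rarely.} Let $M$ be a maximal light set, and put $Y_M=\sum_{S\subseteq M}y_S$. Suppose that a spine $P$ visits $M$, first at $u$ and last at $v$. Close the portion between these visits with the edge $(v,u)$. By tautness and~\eqref{eq:diam}, the resulting closed walk costs at most $3\bar c(u,v)\le6Y_M$. At most two other edges of $P$ have an end in $M$. Hence~\eqref{eq:load} gives
\begin{equation}\label{eq:old}
\sum_{S\subseteq M}y_S\,\mathrm{cr}(P,S)\le14Y_M .
\end{equation}

No member of $\mathcal L$ contains $r$, because $R_r=0$. Multiply~\eqref{eq:spinecut} by $y_S$ and sum over the light sets. Bound the units anchored in $Z_k$ by applying~\eqref{eq:load} to $C_U$, and bound the old units by~\eqref{eq:old}. This yields
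\[
4^{-k}NY\le2Nc_k+14Nm_kY .
\]
Since $4^{-k}=28m_k$, we get $m_kY\le c_k/7$.
\end{IEEEproof}

\medskip
\noindent\textbf{Step 3: Tours for one level.}
\begin{lemma}\label{lem:tours}
One can compute polynomially many closed walks $Q$, each with a base $b_Q\in Q$ and a weight $q_Q\ge0$, such that $\sum_{Q\ni v}q_Q\ge1$ for all $v\in Z_k$, and
\[
\sum_Qq_Q\big(c(Q)+R_{b_Q}\big)\le4\alpha\,\mathrm{LP}_k .
\]
\end{lemma}
\begin{IEEEproof}
Compute an optimal $(z,o)$; the constraints can be separated by minimum cuts. Add a vertex $\star$, with flow $o_v$ on both $(\star,v)$ and $(v,\star)$. The resulting circulation $\tilde z$ has value at least one on every cut separating $Z_k\cup\{\star\}$. By ATSP rounding and convex decomposition, $\alpha\tilde z$ is a convex combination of closed walks through $Z_k\cup\{\star\}$, plus a nonnegative circulation. In each of these walks, \emph{mark} one occurrence of each $v\in Z_k$. Decompose the remaining circulation into simple cycles, and keep those through $\star$.

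Deleting $\star$ leaves weighted walks, which we call \emph{pieces}. The pieces that start at $v$ have total weight $\alpha o_v$, and so do those that end at $v$. Viewed as edges from start to end, the pieces thus form a circulation. Decomposing it into cycles joins the pieces into polynomially many weighted closed walks. Place a \emph{token} at the start of every piece, and give a token at $v$ the value $R_v$. In the weighted totals, the cost is at most $\alpha c(z)$, the token value is $\alpha\sum_vR_vo_v$, and each $v\in Z_k$ has one mark.

Write each of these closed walks as a sequence that begins with a token. Repeat vertices as needed, so that tokens and marks occupy separate entries. Between any two marks of the same vertex there is a token, and we shall preserve this property.

While some vertex has three marks, take a shortest segment containing three marks of one vertex $v$. Cut it out as a closed walk $Q$ from $v$ to $v$, leaving the last mark of $v$ in the sequence. Put a new token at $v$ just before that mark. The walk $Q$ carries at most two marks of any vertex, and at least two tokens. Let $b_Q$ be the location of its cheapest token.

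Let $\Phi$ be twice the cost of the sequence plus the value of its tokens. The new token has value $R_v\le R_{b_Q}+c(Q)$. The cut therefore lowers $\Phi$ by at least
\[
2c(Q)+2R_{b_Q}-R_v\ge c(Q)+R_{b_Q}.
\]
When no vertex has three marks, output the remaining sequence, with its first token as base.

Give each output twice the weight of the closed walk from which it came. Since an output has at most two marks of $v$, we have $\sum_{Q\ni v}q_Q\ge1$. The cost bound follows from the initial values of $\Phi$.
\end{IEEEproof}

\medskip
\noindent\textbf{Step 4: Joining the levels.}
For each tour $Q$ of level $k$, choose $\theta_{Q,U}\in[0,1]$ with $\sum_U\theta_{Q,U}=Nm_k$, supported on old units whose spines come within $\bar c$-distance $R_{b_Q}$ of $b_Q$.

We define random counts level by level. Every Poisson variable is drawn independently, given its mean. At level $0$, set $X_r=m_0$. At level $k\ge1$, for each tour $Q$ of that level, set
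\[
J_Q=\sum_U\theta_{Q,U}K_U,\qquad K_Q\sim\mathrm{Poisson}(q_QJ_Q).
\]
For $v\in Z_k$, summing over the tours of level $k$, set
\[
X_v=\frac{\sum_{Q\ni v}K_Q}{\sum_{Q\ni v}q_Q}.
\]
To finish level $k\ge0$, for each unit with anchor $v\in Z_k$, draw
\[
K_U\sim\mathrm{Poisson}(\mu_U),\qquad\mu_U=\frac{X_v}{Nm_k}.
\]

Form the union of the vertex $r$, all $C_U$ with $K_U>0$, and all $Q$ with $K_Q>0$. If $K_Q>0$, then $\theta_{Q,U}K_U>0$ for some $U$. Join $b_Q$ to that spine by a round trip of cost at most $R_{b_Q}$. If $K_U>0$, then $a_U$ is $r$ or lies on an included tour. By induction on the level, the union is connected. It is also Eulerian, so it is a closed walk $W$ through $r$.

Induction also gives $\EX{K_U}=1/N$ and, at level $k$,
\[
\EX{J_Q}=\EX{X_v}=m_k,\qquad\EX{K_Q}=q_Qm_k .
\]
By Lemmas~\ref{lem:lp} and~\ref{lem:tours},
\[
\EX{c(W)}\le\Big(1+\frac{12\alpha}7\Big)\sum_kc_k\le243\,\frac{c(H)}N .
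\]

It remains to bound the probability of a visit. We claim that $\EX{X_v^2}\le6m_k$ for $v\in Z_k$. This holds for $k=0$. Suppose that it holds below level $k$, and write
\[
J_Q=\sum_U\theta_{Q,U}(K_U-\mu_U)+\sum_U\theta_{Q,U}\mu_U .
\]
The variables $K_U-\mu_U$ are martingale differences with second moment $1/N$. The first sum therefore has $L^2$ norm at most $\sqrt{m_k}$. A unit of level $j<k$ has $m_j\ge4m_k$ and $\|\mu_U\|_2\le\sqrt{6/m_j}\,/N$. The second sum therefore has $L^2$ norm at most $\sqrt{3m_k/2}$. Hence
\[
\EX{J_Q^2}\le\big(1+\sqrt{3/2}\big)^2m_k<5m_k .
\]
Given the earlier levels, the mean of $X_v$ is a convex combination of the $J_Q$. Its conditional variance is at most this mean, because $\sum_{Q\ni v}q_Q\ge1$. So $\EX{X_v^2}\le5m_k+m_k$, as claimed.

By the Cauchy--Schwarz inequality,
\[
\pr{v\in W}\ge\pr{X_v>0}\ge\frac{m_k}6=\frac{4^{1-k}}{672}.
\]
Finally, $\min\{1,\kappa_H(v)/N\}\le4^{1-k}$ for $v\in Z_k$ and $k\ge1$. There are polynomially many counts, each with polynomially bounded mean, which gives the running time. This proves Theorem~\ref{thm:sample}.

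\subsection{Proof of Theorem~\ref{thm:ub}}
\label{pf:ub}
Theorem~\ref{thm:sample} controls a first moment, whereas $\Lambda$ involves a second moment. The following lemma converts one into the other.

\begin{lemma}\label{lem:chop}
Let $(v_0,\dots,v_\ell)$ be a walk on $G$ from $r$ to $r$, and put $D_t=D(r,v_t)$. In polynomial time, one can cover its terminals other than $r$ by excursions whose lengths $L_j$ satisfy
\[
\sum_jL_j\le8\ell,\qquad\sum_jL_j^2\le64\sum_tD_t .
\]
\end{lemma}
\begin{IEEEproof}
Initially, call position $t$ uncovered if $D_t>0$. Repeatedly select an uncovered position $s$ with the largest $D_s$. Let $p$ and $q$ be the first and last uncovered positions in $[s-D_s,s+D_s]$. Output the excursion that takes a shortest path to $v_p$, follows the walk to $v_q$, and takes a shortest path to $r$. Its length is at most $4D_s$. Declare the whole interval covered.

Two selected positions differ by more than the larger of their values of $D$. The intervals $I_s=[s-D_s/2,s+D_s/2]$ are therefore disjoint.

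Put $g=d(r,v_s)$ and $h=d(v_s,r)$, so that $g+h=D_s$. We have $d(r,v_{s-j})\ge g-j$ for $0\le j\le g$, and $d(v_{s+j},r)\ge h-j$ for $0\le j\le h$. Since $\max\{g,h\}\ge D_s/2$, the interval $I_s$ contains at least $D_s/2$ positions with $D_t>0$. Moreover,
\[
\sum_{t\in I_s}D_t\ge\sum_{j=0}^{\lfloor D_s/2\rfloor}(D_s-2j)\ge\frac{D_s^2}4 .
\]
Summing over the selected positions proves both bounds.
\end{IEEEproof}

Let $x$ be the stationary flow of $\mathbf P$. Give edge $(u,v)$ the cost
\[
1+\frac{D(r,u)}{1+\Delta}\le 2n,
\]
so that $c(x)\le2$. Decompose $x$ into at most $n^2$ simple cycles, and round their weights up to multiples of $1/N$, where $N=2n^4$. Multiplying by $N$ gives an Eulerian multiset $H$ of polynomial size, with
\[
c(H)\le3N,\qquad\kappa_H(i)\ge\max\{1,N\kappa_i\}\quad\text{for } i\ne r .
\]

Draw $M=\lceil5376N\ln(4n)\rceil$ independent walks from Theorem~\ref{thm:sample}. By Markov's inequality, their average cost is at most $6\beta$ with probability at least $1/2$. By the Chernoff bound and a union bound, with probability at least $3/4$ every $i\ne r$ lies on at least $M\kappa_i/1344$ of them. Both conditions can be checked, and we repeat the sampling until they hold.

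Apply Lemma~\ref{lem:chop} to each walk, and give each resulting excursion the weight $\nu_j=1/M$. Also include a shortest excursion, of length $g$, with weight $2\beta/g$. If $g>1$, then $r$ has no self-loop, so $\pi_r\le1/2$ and $\Delta\ge g/2$. In either case, $g\le2(1+\Delta)$. It follows that
\[
2\beta\le\sum_j\nu_jL_j\le50\beta,\qquad\sum_j\nu_jL_j^2\le388\beta(1+\Delta).
\]
Choose excursions with probabilities proportional to $\nu_j$. Then
\[
\Lambda\le194(1+\Delta),\qquad\frac1{f_i}\le\frac{50\cdot1344\,\beta}{\kappa_i}\quad\text{for } i\ne r,
\]
and $1/f_r=\EX{L}\le\Lambda$. Since $\kappa_i\le1$, we get $\Lambda+1/f_i\le C\,\Gamma_i$ for all $i$. Lemma~\ref{lem:exc} completes the proof.

\subsection{Proof of Lemma~\ref{lem:dlb}}
\label{pf:dlb}
Deliveries occur only during visits. Hence $A_i(t)\le\hat A_i(t)$ after the first delivery, which gives the first inequality.

For the second, let $T_k=t_k'-t_k$, and let $\bar T$ be the upper limit of the running averages of the $T_k$. By~\eqref{eq:dissage} and the law of large numbers, $\hat A_i^{\text p}=1/\lambda_i+\bar T$. Let $Q(t)$ count the updates with $t_k<t\le t_k'$. Update $k$ is counted in $T_k$ slots, so the upper time average of $Q(t)$ is at most $\lambda_i\bar T$.

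Let $n(t,s)$ be the number of updates generated in the $s$ slots before $t$, and put
\[
Z(t)=\max_{0\le s<t}\big(\lambda_is/2-n(t,s)\big).
\]
This is dominated by a stationary reflected random walk whose increments have mean $-\lambda_i/2$ and variance at most $\lambda_i$. Kingman's bound~\cite{kingman} states that the stationary mean of such a walk is at most the increment variance divided by twice the absolute drift. By the ergodic theorem, the upper time average of $Z(t)$ is at most one.

After the first visit to $i$, take $s=A_i(t)-1$. No update generated in the last $s$ slots has been delivered, so $Q(t)\ge n(t,s)$. Therefore
\[
A_i(t)\le1+\frac{2}{\lambda_i}\big(Q(t)+Z(t)\big).
\]
Averaging gives $A_i^{\ave}\le1+2\bar T+2/\lambda_i\le3\hat A_i^{\text p}$.

\subsection{Proof of Lemma~\ref{lem:dub}}
\label{pf:dub}
The end times of the excursions that visit $i$ form a renewal process. Let $B$ be its inter-renewal time, which has exponential tails. Wald's identity gives $\EX{B}=1/f_i$. Conditioning on the first excursion gives
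\[
\EX{B^2}\le\EX{L^2}+2\EX{L}\EX{B}+(1-p_i)\EX{B^2},
\]
and so $f_i\EX{B^2}\le\Lambda+2/f_i$.

Consider a slower system. At each renewal epoch it takes the oldest waiting update, if there is one, and delivers it at the next epoch. Every renewal interval contains a visit to $i$. By induction, the true system delivers each update no later than the slower system does, so it suffices to bound the ages of the latter.

The slower system is a Ber/G/1 queue with vacations, in which service and vacation times are both distributed as $B$. Its load is $\rho=\lambda_i\EX{B}=1/2$. For this queue, the formula for mean system time in~\cite[Lemma 3]{ttm} reads
\[
\EX{T}=\EX{B}+\frac1{1-\rho}\Big(\frac{\EX{B^2}}{2\EX{B}}-\frac12\Big)\le\Lambda+\frac3{f_i}.
\]
Its peak age is $1/\lambda_i+\EX{T}\le\Lambda+5/f_i$.

For average age, work in the stationary regime and put $X_k=t_k-t_{k-1}$. Summing~\eqref{eq:dissage} between deliveries shows that the average age is
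\[
\lambda_i\,\EX{\tfrac12X_k(X_k+1)+X_kT_k}=\frac1{\lambda_i}+\lambda_i\EX{X_kT_k}.
\]
Condition on the renewal epochs, measured relative to $t_k$, and on $X_{k-1},X_{k-2},\dots$. These are independent of $X_k$. Increasing $X_k$ moves all earlier arrivals further into the past, which cannot increase $T_k$. Chebyshev's association inequality therefore gives $\EX{X_kT_k}\le\EX{T}/\lambda_i$. Thus the average age of the slower system is at most its peak age, which proves the lemma.

\end{document}
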